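# What Posterior Sampling Learns in Episodic Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players meet repeatedly in an unknown finite-horizon zero-sum Markov game. Before every episode, each privately draws a model from the common posterior and follows an equilibrium policy of that model. The known guarantee for this procedure bounds a signed average of the regret, which can vanish even when nothing is learned. We determine what the players learn, and how fast. Under every prior, their payoffs track the value of the true game with total absolute error $\tilde O(\sqrt K)$ over $K$ episodes. Under a smooth reward prior and any transition prior, the law of play in episode $K$ approaches equilibrium play at the optimal rate $\tilde O(K^{-1/2})$. Exploitability behaves differently. For the conjugate prior with uniform mean rewards and step-dependent Dirichlet$(\alpha)$ transitions, the expected Nash gap in episode $K$ is $K^{-\min\{\alpha,1/2\}+o(1)}$ in every nontrivial dimension. These upper bounds are polynomial in the size of the game. We also exhibit a fixed game with a unique equilibrium at every stage on which the Nash gap decays more slowly than every power of $K$.

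**Index Terms:** Reinforcement learning, game theory, Thompson sampling, last-iterate convergence.

## I. Introduction

In a zero-sum Markov game [2], a minimax policy secures the value against every opponent. Finding such a policy without knowing the rewards or the dynamics is the purpose of self-play. Posterior sampling [3] suggests a very simple form of self-play: each player draws a plausible game, solves it, and acts as if the draw were correct.

Yueh, Zhao, Nayyar and Jain [1] analyze this procedure with independent draws. They prove $|\mathbb E[\mathrm{Regret}(K)]|=\tilde O(\sqrt K)$, where regret is measured against the value of the game. This regret has no fixed sign, so losses in some games can cancel gains in others. The bound therefore leaves open the question that motivates self-play: *do the players learn an equilibrium of the true game?*

We answer this question for the unmodified algorithm. Payoffs converge to the value under every prior. The observed play converges to equilibrium play whenever the stage equilibria are unique, at rate $\tilde O(K^{-1/2})$ for smooth reward priors. The policies can nevertheless remain exploitable for much longer. For the conjugate prior with Dirichlet parameter $\alpha$, we prove

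$$\mathbb E[\text{Nash gap in episode }K]=K^{-\min\{\alpha,\,1/2\}+o(1)}.$$

Posterior sampling thus has the optimal exponent exactly when $\alpha\ge1/2$. With $S$ states and $\alpha=1/S$, which is one pseudo-count in total, it needs $\varepsilon^{-S+o(1)}$ episodes to reach expected gap $\varepsilon$. Optimistic self-play outputs an $\varepsilon$-equilibrium of every game after $\tilde O(\varepsilon^{-2})$ episodes [13], so the algorithm is responsible for this slowdown.

The upper bounds rest on two ideas. First, the distance between the equilibria of two models is controlled by their disagreement along *cross pairs*, in which player 1 follows one model and player 2 follows the other. Independent sampling plays exactly such pairs. Second, this control involves a condition number, which for a sampled model is correlated with the actions played. We compare three exchangeable models through the best conditioned one. This moves the condition number onto the true game, where it is constant over time.

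*Related Literature:* Combining posterior sampling with confidence sets is due to [4], [5], and minimax Bayesian regret for a single agent is established in [6]. For games, [1] and [7] bound regret against the value. O'Donoghue, Lattimore and Osband [8] show that an informed opponent can force linear regret, and they leave open self-play with identical information.

The closest result is by Abe, Ariu and Wang [9]. They treat a fixed matrix game with Gaussian noise and a unique equilibrium, give one shared sample to both players, and prove a cumulative gap of $O(\sqrt K)$ with game-dependent constants. Our results concern Markov games, independent samples and the last episode, and our upper bounds are Bayesian. Theorem 4 shows that, for independent sampling in Markov games, uniqueness alone yields no polynomial rate.

Other equilibrium guarantees for posterior sampling modify it by adding optimism or a dedicated exploring opponent [10]–[12]. Algorithms designed for last-iterate convergence appear in [14], [15] for matrix games and in [16], [17] for Markov games. The distinction between learning equilibrium play and learning equilibrium strategies goes back to Kalai and Lehrer [18] and Fudenberg and Levine [19]. Our estimate of the condition number uses a change of variables from [20], [21] and the log-Lipschitz densities of [22].

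*Notation:* $\Delta_X$ is the simplex on $X$, $\mathrm{TV}$ is total variation distance, and $u_+=\max\{u,0\}$. For a matrix, $Q_{a\cdot}$ is a row, $Q_{\cdot b}$ is a column, and $\|Q\|_\infty$ is the largest absolute entry. We set $u/0=\infty$ for $u\ge0$.

## II. System Model

The game has $S$ states, action sets $\mathcal A$ and $\mathcal B$ of sizes $A$ and $B$, horizon $H$, and a known initial distribution $\rho$. A *node* is a pair $(h,s)$ of a step and a state, with $\rho(s)>0$ if $h=1$. An *entry* $e=(h,s,a,b)$ is a node together with an action pair.

A model $M$ assigns to each entry a reward distribution on $[-1,1]$ with mean $r_e$, and a next-state distribution $\theta_e$. The reward and the next state are drawn independently. Transitions out of step $H$ are irrelevant, and we fix them to be uniform. Player 1 maximizes the total reward and player 2 minimizes it. Both observe all states, actions and rewards. The time-homogeneous model of [1] is the case in which the parameters are shared across steps.

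For policies $\mu,\nu$, let $J^M_{\mu,\nu}$ be the expected total reward and $P^M_{\mu,\nu}$ the law of the state-action trajectory.

### A. Dynamic game preliminaries

Set $V^M_{H+1}=0$. Going backward, let $Q^M_h(s)$ be the $A\times B$ *stage matrix* with entries $Q^M_e=r_e+\theta_e\cdot V^M_{h+1}$, and let $V^M_h(s)$ be its value. A fixed measurable choice of an equilibrium of each stage matrix gives an equilibrium $DP(M)$ of the Markov game. Its value is $v(M)=\rho\cdot V_1^M$.

Let $Q$ be a matrix game with equilibrium $(x,y)$ and value $v$. Its *margin* $\gamma(Q)$ is the largest $\gamma\in[0,1]$ such that, for all $x'\in\Delta_{\mathcal A}$ and $y'\in\Delta_{\mathcal B}$,

$$\gamma\|x'-x\|_1\le\sum_b y_b\,(v-x'^{\top}Q_{\cdot b})_+,\qquad \gamma\|y'-y\|_1\le\sum_a x_a\,(Q_{a\cdot}y'-v)_+ .\tag{1}$$

**Lemma 1.** *If the equilibrium of $Q$ is unique, then $\gamma(Q)>0$.*

*Proof.* By strict complementarity [23], $x^\top Q_{\cdot b}>v$ whenever $y_b=0$. If the first sum in (1) vanishes at $x'$, then $x+t(x'-x)$ is optimal for small $t>0$, so $x'=x$. Hoffman's bound [24] says that the distance to the solution set of a feasible system of linear inequalities is at most a constant times the violation. This gives the first inequality with some $\gamma>0$. The second is symmetric. ∎

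Let $\gamma(M)$ be the smallest margin of a stage matrix of $M$. Let $p(M)$ be the smallest among the positive values of $\rho$ and all the probabilities $\theta_e(s')$ at steps $h<H$. Under any policies, each node is reached with probability at least $p(M)$.

### B. Performance measures

Let $M^*$ be the true game and $(\mu_k,\nu_k)$ the policies used in episode $k$. We measure the error in payoff, the error in play, and the exploitability:

$$\Delta_k=v(M^*)-J^{M^*}_{\mu_k,\nu_k},\qquad \mathrm{Dist}_k=\mathrm{TV}\big(P^{M^*}_{\mu_k,\nu_k},P^{M^*}_{DP(M^*)}\big),$$

$$\mathrm{Gap}_k=\max_\mu J^{M^*}_{\mu,\nu_k}-\min_\nu J^{M^*}_{\mu_k,\nu}.$$

The regret of [1] is $\sum_{k\le K}\Delta_k$.

### C. Bayesian framework

The game $M^*$ is drawn from a commonly known prior $f_1$, which may be arbitrarily correlated.

A probability density $f$ on $\mathbb R^{A\times B}$ is *$\phi$-log-Lipschitz* if $|\log f(Q)-\log f(Q')|\le\phi\|Q-Q'\|_\infty$. For $C_0,\phi\ge1$, a prior is *$(C_0,\phi)$-smooth* if the following holds at every node. Given all transition kernels and all mean rewards at later steps, the node's table of mean rewards has a density bounded by $C_0$ times a $\phi$-log-Lipschitz probability density. The law of the transitions is unrestricted.

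The *conjugate prior* $f^\alpha$ has a fixed initial state and rewards in $\{-1,1\}$. Each $r_e$ is uniform on $[-1,1]$, each $\theta_e$ with $h<H$ is Dirichlet$(\alpha,\dots,\alpha)$, and all of these are independent.

This prior is $(2,2AB)$-smooth. Indeed, the function $\exp(-2AB(\|Q\|_\infty-1)_+)$ equals $1$ on the cube. Its integral is $2^{AB}\,\mathbb E(1+Z)^{AB}\le2\cdot2^{AB}$, where $Z$ is exponential with rate $2AB$.

## III. Posterior Sampling Algorithm

Let $\mathcal F_k$ be the history before episode $k$, and let $f_k$ be the posterior given $\mathcal F_k$. We study the algorithm of [1].

> **Algorithm 1.** In each episode $k=1,2,\dots$:
> 1. The players draw $M^1_k$ and $M^2_k$ independently from $f_k$.
> 2. Player 1 follows the first component $\mu_k$ of $DP(M^1_k)$. Player 2 follows the second component $\nu_k$ of $DP(M^2_k)$.
> 3. Both update the posterior with the observed episode.

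Put

$$L=\log(2SABHK),\qquad R_1=72H^3S\sqrt{\frac{ABL}{K}},\qquad R_2=17H^2S^{3/2}L\sqrt{\frac{AB}{K}} .$$

**Theorem 1 (arbitrary priors).** *For every prior and every $K$:*

(a) $\displaystyle \mathbb E\sum_{k\le K}|\Delta_k|\le128H^2S\sqrt{ABKL}$.

(b) $\displaystyle \mathbb E[\mathrm{Dist}_K]\le72H\;\mathbb E\min\Big\{1,\frac{R_1}{\gamma(M^*)}\Big\}$.

(c) $\displaystyle \mathbb E[\mathrm{Gap}_K]\le72H^2\;\mathbb E\min\Big\{1,\frac{R_2}{\gamma(M^*)\sqrt{p(M^*)}}\Big\}$.

(d) *Almost surely on the event $\{\gamma(M^*)p(M^*)>0\}$, we have $\sum_{k\le K}\mathrm{Gap}_k=O(\sqrt K\log^3K)$ as $K\to\infty$.*

By Lemma 1 and dominated convergence, $\mathbb E[\mathrm{Dist}_K]\to0$ whenever the stage equilibria are almost surely unique.

**Theorem 2 (equilibrium play).** *For a $(C_0,\phi)$-smooth prior, let $\Gamma=640\,C_0\phi^2SH^3\min\{A,B\}^4$. Then*

$$\mathbb E[\mathrm{Dist}_K]\le144HL\,\Gamma R_1=\tilde O(K^{-1/2}).$$

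**Theorem 3 (exact exponent).** *Let $S,A,B,H\ge2$ and $\alpha>0$, and put $\bar\alpha=\min\{\alpha,1/2\}$. Under $f^\alpha$,*

$$K^{-\bar\alpha}\exp\big(-C(\log\log K)^2\big)\;\le\;\mathbb E[\mathrm{Gap}_K]\;\le\;\mathrm{poly}(S,A,B,H)\,L^3K^{-\bar\alpha}.$$

*The upper bound holds for all $K$, with a polynomial that does not depend on $\alpha$. The lower bound holds for large $K$. Moreover, under $f^\alpha$, every learning algorithm has $\mathbb E[\mathrm{Gap}_K]\ge cK^{-1/2}$ and $\mathbb E[\mathrm{Dist}_K]\ge cK^{-1/2}$. The constants $c,C>0$ depend only on $S,A,B,H,\alpha$.*

**Theorem 4 (a fixed slow game).** *For $S,A,B,H\ge2$ there is a game $M^\circ$, with a strictly dominant action for each player in every stage matrix, that has the following property. For every $\alpha>0$, Algorithm 1 with prior $f^\alpha$, run in $M^\circ$, satisfies*

$$\mathbb E[\mathrm{Gap}_K]\ge\exp\big(-C(\log\log K)^2\big)\quad\text{for all large }K.$$

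The slow rate in Theorem 3 is consistent with Theorem 1(d). It comes from games in which equilibrium play reaches some node with probability below $1/K$. These games have prior mass of order $K^{-\alpha}$.

## IV. Analysis

Fix $K$ and write $M^0_k=M^*$. Let $N_k(e)$ count the visits to $e$ before episode $k$. Define

$$\delta_e(M,M')=|r_e-r'_e|+\|\theta_e-\theta'_e\|_1,\qquad \beta_k(e)=12\sqrt{\frac{SL}{N_k(e)+1}} .$$

**Lemma 2.** *Given $\mathcal F_k$, the models $M^0_k,M^1_k,M^2_k$ are independent with common law $f_k$. For $k\le K$ there is an $\mathcal F_k$-measurable set $\mathcal M_k$ such that $\delta_e(M,M')\le\beta_k(e)$ for all $M,M'\in\mathcal M_k$ and all $e$. The event $\mathcal E_k=\{M^0_k,M^1_k,M^2_k\in\mathcal M_k\}$ has probability at least $1-3/K$.*

*Proof.* The first claim is the definition of the algorithm. The rest follows [4]. Let $\mathcal M_k$ consist of the models whose $r_e$ and $\theta_e$ (the latter in $\ell_1$) are each within $2\sqrt{SL/N_k(e)}$ of their empirical versions at every visited entry. The bound on $\delta_e$ follows from the triangle inequality, and from $\delta_e\le4$ at unvisited entries.

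After $N$ observations, an error above $u$ has probability at most $2\exp(-Nu^2/2)$ for the reward and at most $2^S\exp(-Nu^2/2)$ for the transition [25]. A union bound over entries and $N\le K$ gives $\mathbb P(M^*\notin\mathcal M_k)\le1/K$. The two samples have the same conditional law as $M^*$. ∎

An entry is visited at most once per episode. If $e_{k,h}$ is the entry visited at step $h$ of episode $k$, then Cauchy–Schwarz gives, on every sample path,

$$\sum_{k\le K}\sum_{h\le H}\beta_k(e_{k,h})\le24HS\sqrt{ABKL}.\tag{2}$$

The next lemma compares two equilibria through their cross pairs.

**Lemma 3.** *Let $M,M',M''\in\mathcal M_k$, with $DP(M)=(\mu,\nu)$ and $DP(M')=(\mu',\nu')$. For a policy pair $\pi$, let $W^\pi_h(s)$ be the expected sum of $\beta_k$ from node $(h,s)$ onward, under $\pi$ and the transitions of $M''$. Put $\Omega_h=W_h^{\mu,\nu'}+W_h^{\mu',\nu}$. Then at every node,*

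$$-2HW_h^{\mu',\nu}(s)\le V^M_h(s)-V^{M'}_h(s)\le2HW_h^{\mu,\nu'}(s),\tag{3}$$

$$\gamma(M)\max\big\{\|\mu(h,s)-\mu'(h,s)\|_1,\ \|\nu(h,s)-\nu'(h,s)\|_1\big\}\le2H\,\Omega_h(s).\tag{4}$$

*Proof.* We drop the model superscripts and use primes instead. Since $\|V_{h+1}\|_\infty,\|V'_{h+1}\|_\infty\le H-1$,

$$\big|Q_e-Q'_e-\theta''_e\cdot(V_{h+1}-V'_{h+1})\big|\le2H\beta_k(e).\tag{5}$$

Let $(x,y)$ and $(x',y')$ be the two stage equilibria at $(h,s)$. Then $V_h(s)\le x^\top Qy'$ and $V'_h(s)\ge x^\top Q'y'$. Subtracting, applying (5) and inducting backward gives the upper bound in (3). Exchanging $M$ and $M'$ gives the lower bound.

For each column $b$ we have $x'^\top Q'_{\cdot b}\ge V'_h(s)$. With $e=(h,s,a,b)$, inequalities (3) and (5) give

$$\begin{aligned}V_h(s)-x'^\top Q_{\cdot b}&\le V_h(s)-V'_h(s)+x'^\top(Q'-Q)_{\cdot b}\\&\le2HW_h^{\mu,\nu'}(s)+2H\sum_ax'_a\big(\beta_k(e)+\theta''_e\cdot W^{\mu',\nu}_{h+1}\big).\end{aligned}$$

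The last expression is nonnegative, and its average over $b\sim y$ is $2H\Omega_h(s)$. Now (1) bounds $\|x'-x\|_1$ as claimed. The argument for player 2 is symmetric. ∎

The following lemma is the main step. It moves the margin onto the true game and turns an average bound into a last-iterate bound.

**Lemma 4 (three samples).** *Let $d\le1$ be a pseudometric on models. Let $w_k(M,M';M'')\ge0$ be functions of three models and $\mathcal F_k$. Suppose that*

(i) *$\gamma(M)\,d(M,M')\le w_k(M,M';M'')+w_k(M',M;M'')$ for all $M,M',M''\in\mathcal M_k$;*

(ii) *$\mathbb E\big[\sum_{k\le K}w_k(M^1_k,M^2_k;M^*)\mid M^*\big]\le K\,R(M^*)$, where $R\ge1/K$.*

*Then $\mathbb E\,d(M^*,M^i_K)\le18\,\mathbb E\min\{1,R(M^*)/\gamma(M^*)\}$ for $i=1,2$.*

*Proof.* For distinct $i,j\in\{0,1,2\}$, let $l$ be the remaining index and put

$$\xi_{ij}=\min\big\{1,\;w_k(M^i_k,M^j_k;M^l_k)/\gamma(M^l_k)\big\}.$$

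On $\mathcal E_k$, choose $i$ so that $M^i_k$ has the largest margin of the three. For each $j\ne i$, condition (i) and $\gamma(M^l_k)\le\gamma(M^i_k)$ give $d(M^i_k,M^j_k)\le\xi_{ij}+\xi_{ji}$. By the triangle inequality through $M^i_k$, the distance $d(M^0_k,M^1_k)$ is at most the sum of all six variables $\xi$.

This sum no longer involves the choice of $i$. By Lemma 2, each of its terms has the law of $\xi_{12}$, whose denominator is $\gamma(M^*)$. Jensen's inequality conditional on $M^*$ and condition (ii) yield

$$\frac1K\sum_{k\le K}\mathbb E\,d(M^*,M^1_k)\le6\,\mathbb E\min\Big\{1,\frac{R(M^*)}{\gamma(M^*)}\Big\}+\frac3K\le9\,\mathbb E\min\Big\{1,\frac{R(M^*)}{\gamma(M^*)}\Big\}.$$

The last step uses $\gamma\le1$ and $R\ge1/K$.

Now fix $k\le K$ and draw $Z$ from $f_k$ with fresh randomness. Given $\mathcal F_K$, the models $M^*$ and $M^1_K$ have the same law and are independent of $Z$. Hence

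$$\mathbb E\,d(M^*,M^1_K)\le\mathbb E\,d(M^*,Z)+\mathbb E\,d(M^1_K,Z)=2\,\mathbb E\,d(M^*,M^1_k).$$

Averaging over $k$ proves the claim for $M^1_K$. The pair $(M^*,M^2_K)$ has the same law as $(M^*,M^1_K)$. ∎

### A. Proof of Theorem 1

Let $W_{ij}$ be the expected sum of $\beta_k$ over an episode in which player 1 follows $DP(M^i_k)$, player 2 follows $DP(M^j_k)$, and the transitions come from the third model. All six variables $W_{ij}$ have the same law. Since $W_{12}$ describes the episode actually played, (2) gives

$$\mathbb E\Big[\sum_{k\le K}W_{12}\;\Big|\;M^*\Big]\le24HS\sqrt{ABKL}.\tag{6}$$

*(a)* Work on $\mathcal E_k$. Unrolling the policy evaluation recursion along the true transitions shows that $|J^{M^i_k}_{\mu_k,\nu_k}-J^{M^*}_{\mu_k,\nu_k}|\le HW_{12}$ for $i=1,2$. Each player's policy is optimal in its own sample, so

$$v(M^1_k)-HW_{12}\le J^{M^*}_{\mu_k,\nu_k}\le v(M^2_k)+HW_{12}.$$

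By (3), $|\Delta_k|\le HW_{12}+2HW_{01}+2HW_{20}$. Outside $\mathcal E_k$ we use $|\Delta_k|\le2H$. The expected total is at most $120H^2S\sqrt{ABKL}+6H$, which proves (a).

*(b)* Take $d(M,M')=\mathrm{TV}(P^M_{DP(M)},P^{M'}_{DP(M')})$. In the setting of Lemma 3, consider the subprobability measure on trajectories with initial law $\rho$, action weights $\min\{\mu,\mu'\}$ and $\min\{\nu,\nu'\}$, and transition weights $\min\{\theta,\theta',\theta''\}$. It lies below both equilibrium laws, so $d(M,M')$ is at most the mass it loses.

By (4), the action choice at $(h,s)$ loses a fraction at most $2H\Omega_h(s)/\gamma(M)$ of the arriving mass. The transition at $e$ loses a fraction at most $\beta_k(e)$. The mass arriving at a node or an entry is at most its probability under *either* cross pair with transitions $\theta''$. Summing over the $H$ steps gives

$$\gamma(M)\,d(M,M')\le(2H^2+1)\,\rho\cdot\Omega_1\le3H^2\,\rho\cdot\Omega_1 .$$

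By (6), Lemma 4 applies with $w_k=3H^2\rho\cdot W_1^{\mu,\nu'}$ and $R=R_1$.

Write $DP(M^*)=(\mu^*,\nu^*)$. The same lost-mass argument gives

$$\mathrm{Dist}_K\le\sum_h\mathbb E_{s_h}\big[\mathrm{TV}(\mu^*(h,s_h),\mu_K(h,s_h))+\mathrm{TV}(\nu^*(h,s_h),\nu_K(h,s_h))\big],$$

where $s_h$ follows the true equilibrium law. For two joint laws $P,P'$ of a state and an action, the triangle inequality gives $\mathbb E_{s\sim P}\mathrm{TV}(P(\cdot|s),P'(\cdot|s))\le2\,\mathrm{TV}(P,P')$. Therefore $\mathrm{Dist}_K\le2H\,[d(M^*,M^1_K)+d(M^*,M^2_K)]$, and (b) follows.

*(c)* Now let $d(M,M')$ be the largest total variation distance between the strategies of $DP(M)$ and $DP(M')$, over both players and all nodes. By (4), condition (i) of Lemma 4 holds with

$$w_k(M,M')=H\sum_{e=(h,s,a,b)}\mu(a|h,s)\,\nu'(b|h,s)\,\beta_k(e),$$

which does not depend on the third model.

Put $\pi_k(e)=\mu_k(a|h,s)\nu_k(b|h,s)$. Given $\mathcal F_k$ and the three models, entry $e$ is visited with probability at least $p(M^*)\pi_k(e)$. Hence

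$$\mathbb E\Big[\sum_{k,e}\pi_k(e)\beta_k(e)^2\;\Big|\;M^*\Big]\le\frac{144SL\cdot SABH\,(1+\log K)}{p(M^*)} .$$

Also $\sum_{k,e}\pi_k(e)\le KSH$ and $1+\log K\le2L$. Cauchy–Schwarz gives condition (ii) with $R=R_2/\sqrt{p(M^*)}$.

Changing one policy by at most $u$ in total variation at every node changes any expected payoff by at most $2H^2u$. Thus

$$\mathrm{Gap}_k\le2H^2\big[d(M^*,M^1_k)+d(M^*,M^2_k)\big],\tag{7}$$

and Lemma 4 proves (c).

*(d)* Keep $d$ and $w_k$ from part (c). Fix $t,u>0$, and put $G=\{M:\gamma(M)\ge t,\ p(M)\ge t\}$ and $q_k=f_k(G)$. On $\mathcal E_k\cap\{M^*\in G\}$, inequality (7) and condition (i) bound $\mathrm{Gap}_k$ by $2H^2/t$ times a sum of four terms $w_k(M^i_k,M^j_k)$.

These terms have a common conditional mean $\bar w_k$ given $\mathcal F_k$. By conditional independence, $q_k\bar w_k=\mathbb E[\mathbf 1_G(M^*)\,w_k(M^1_k,M^2_k)\mid\mathcal F_k]$. Condition (ii) then gives

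$$\mathbb E\Big[\mathbf 1\{M^*\in G,\ \inf_kq_k\ge u\}\sum_{k\le K}\mathrm{Gap}_k\Big]\le\frac{8H^2KR_2}{u\,t^{3/2}}+6H=O(\sqrt K\log K).$$

Markov's inequality and Borel–Cantelli along $K=2^j$ prove (d) on the event in the indicator. Stopping when $q_k$ first falls below $u$ shows that $\mathbb P(M^*\in G,\ \inf_kq_k<u)\le u$. Let $u\to0$ and then $t\to0$. ∎

### B. Proof of Theorem 2

To retain the exponent $1/2$ after averaging over games, we need a tail bound that is linear in the margin.

**Lemma 5.** *If $Q$ has a $\phi$-log-Lipschitz density with $\phi\ge1$, then for all $t>0$,*

$$\mathbb P\big(\gamma(Q)<t,\ \|Q\|_\infty\le H\big)\le640\,\phi^2H^2\min\{A,B\}^4\,t .$$

The proof is in Appendix A.

Given the kernels and the later rewards, a stage matrix is a fixed translate of its reward table. A union bound over nodes therefore gives $\mathbb P(\gamma(M^*)<t\mid\theta^*)\le\Gamma t$. For any $R\ge1/K$ that depends only on $\theta^*$,

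$$\mathbb E\Big[\min\Big\{1,\frac R{\gamma(M^*)}\Big\}\;\Big|\;\theta^*\Big]\le\int_0^1\min\Big\{1,\frac{\Gamma R}u\Big\}du\le2L\min\{1,\Gamma R\}.\tag{8}$$

Substituting $R=R_1$ into Theorem 1(b) finishes the proof. ∎

### C. Proof of Theorems 3 and 4

*Upper bound.* A coordinate of a Dirichlet$(\alpha)$ vector can be written as $Y=G_\alpha/G_{S\alpha}$, where $G_\alpha$ and $G_{S\alpha}$ are Gamma variables with the indicated shapes and $Y$ is independent of $G_{S\alpha}$. For $0<\lambda<\bar\alpha$, Jensen's inequality gives

$$\mathbb E\,Y^{-\lambda}=\frac{\mathbb E\,G_\alpha^{-\lambda}}{\mathbb E\,G_{S\alpha}^{-\lambda}}\le(S\alpha)^\lambda\,\frac{\mathbb E\,G_\alpha^{1-\lambda}}{\alpha-\lambda}\le\frac{S^\lambda\alpha}{\alpha-\lambda}.$$

Take $\lambda=\bar\alpha(1-1/(2L))$. Then $\alpha/(\alpha-\lambda)\le2L$ and $K^{-\lambda}\le2K^{-\bar\alpha}$. Summing over coordinates gives $\mathbb E\,p(M^*)^{-\lambda}\le2LS^{5/2}ABH$. Combine Theorem 1(c), inequality (8) and $\min\{1,u\}\le u^{2\lambda}$ to get

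$$\mathbb E[\mathrm{Gap}_K]\le144H^2L\,(\Gamma R_2)^{2\lambda}\,\mathbb E\,p(M^*)^{-\lambda}=O\big(\Gamma H^5S^4(AB)^{3/2}L^3K^{-\bar\alpha}\big).$$

Here $\Gamma$ is polynomial in $S,A,B,H$ because $f^\alpha$ is $(2,2AB)$-smooth.

*The lower bound $cK^{-1/2}$.* Call the initial node the *root*. Define a table $U$ by $U_{11}=U_{22}=1/4$ and $U_{12}=U_{21}=-1/4$, with $U_{ab}=-1/2$ for $a>2\ge b$, $U_{ab}=1/2$ for $b>2\ge a$, and $U_{ab}=0$ otherwise. Let $O$ be the set of models whose root rewards are within $0.01$ of $U$ and whose later mean rewards are within $1/(100H)$ of zero. For $M\in O$, obtain $M^+$ by adding $\sigma=1/(100\sqrt K)$ to the first column of root rewards.

In both models the root matrix $Q$ is within $0.03$ of $U$. It has an equilibrium on the first two rows and columns with $y_1,y_2\ge1/3$. For any root strategy $x$, the numbers $u_b=x^\top Q_{\cdot b}-v$ satisfy $y_1u_1+y_2u_2\le0$. Hence the Nash gap is at least

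$$-\min\{u_1,u_2\}\ge\tfrac13\,\big|x^\top(Q_{\cdot1}-Q_{\cdot2})\big| .$$

The right side is also a lower bound on $\mathrm{Dist}_K$, because it vanishes at equilibrium and $\|Q_{\cdot1}-Q_{\cdot2}\|_\infty\le1$. For every $x$, its values in $M$ and $M^+$ sum to at least $\sigma/3$.

Under any algorithm, the two laws of the history and the chosen strategy have relative entropy at most $2K\sigma^2$. By Pinsker's inequality their total variation distance is below $1/2$. The two expected losses therefore sum to at least $\sigma/6$. The shift preserves the prior density, so integrating over $O$ gives the lower bound $f^\alpha(O)\,\sigma/12$.

*The lower bound $K^{-\alpha}$.* We use the following lemma, proved in Appendix B.

**Lemma 6.** *There is a game $M^\circ$, independent of $\alpha$, with strictly dominant actions in every stage matrix, such that the following holds. For all large $K$, there is a set $\mathcal G_K\ni M^\circ$ with $f^\alpha(\mathcal G_K)\ge K^{-\alpha}(\log K)^{-C}$. When Algorithm 1 with prior $f^\alpha$ is run in any $M\in\mathcal G_K$,*

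$$\mathbb P(\mathrm{Gap}_K\ge1/5)\ge\exp\big(-C(\log\log K)^2\big).$$

Taking $M=M^\circ$ proves Theorem 4. Integrating over $\mathcal G_K$ and combining with the bound $cK^{-1/2}$ completes the proof of Theorem 3. ∎

## V. Examples

Both examples have $H=S=1$ and rewards in $\{-1,1\}$.

*Independence of the samples is needed.* With equal probabilities, let the reward table be uniform within entrywise distance $0.01$ of

$$\tfrac14\begin{pmatrix}1&2\\-1&0\end{pmatrix}\qquad\text{or}\qquad\tfrac14\begin{pmatrix}1&-1\\2&0\end{pmatrix}.$$

The saddle points are $(1,1)$ and $(2,2)$, respectively. This prior has a bounded density, so it is smooth and Theorem 2 applies.

Players who share one sample only ever play on the diagonal, which says nothing about which matrix was chosen. They have $\mathbb E[\mathrm{Dist}_K]=1/2$ for all $K$. Their signed expected regret is nevertheless exactly zero.

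*Uniqueness is needed.* Let the first column be zero, and let the second be $(1/2,-1)^\top$ or $(-1,1/2)^\top$ with equal probabilities. Player 2 always plays the first column, so the posterior never changes. Every optimal strategy of player 1 in one game loses at least $1/2$ against the second column of the other game. Thus $\mathbb E[\mathrm{Gap}_K]\ge1/4$ for all $K$, although $p(M^*)=1$.

## VI. Conclusions

Independent posterior sampling learns the value of a zero-sum Markov game under every prior. With smooth reward priors it learns equilibrium play at the optimal rate, whatever the dynamics. Its protection against deviations depends on how often chance leads play away from the equilibrium path, and for the conjugate prior the resulting exponent is exactly $\min\{\alpha,1/2\}$.

We have not optimized the polynomial factors. Priors that share rewards across steps, as in [1], are covered by Theorem 1 but are not smooth in our sense. Their exact exponent remains open.

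## Appendix A: Proof of Lemma 5

Let $f$ be the density of $Q$, and let $n=\min\{A,B\}$. We may assume $t\le1$. As in [20], [21], we make the equilibrium one of the coordinates.

*Coordinates.* Fix $I\subseteq\mathcal A$ and $J\subseteq\mathcal B$ of equal size $l$. Let $a_0,b_0$ be their first elements, and put $I'=I\setminus\{a_0\}$ and $J'=J\setminus\{b_0\}$. Write uniquely

$$Q_{ab}=D_{ab}+c_a+c'_b+q,$$

where $D$ vanishes on row $a_0$ and column $b_0$, and $c_{a_0}=c'_{b_0}=0$. Note that $\|D\|_\infty\le4\|Q\|_\infty$. Let $D^0$ be the $I'\times J'$ block of $D$, with determinant $1$ if it is empty.

If $D^0$ is invertible, the equations

$$c=-Dy-g,\qquad c'=-D^\top x+g'$$

have a unique solution in which $x$ and $y$ are supported on $I$ and $J$ and sum to one, $g$ vanishes on $I$, and $g'$ vanishes on $J$. For fixed $D$, the map $(x_{I'},y_{J'},g,g')\mapsto(c,c')$ is linear with determinant $\pm(\det D^0)^2$.

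The *cell* of $(I,J)$ is the set of matrices for which $x_I,y_J,g_{I^c},g'_{J^c}$ are all positive. On this cell, $(x,y)$ is an equilibrium, $g_a=v-Q_{a\cdot}y$, and $g'_b=x^\top Q_{\cdot b}-v$.

By the Shapley–Snow theorem [26], every game has an equilibrium supported on a square submatrix whose rows and columns are all best responses and whose cofactors have a nonzero sum. That sum is $\pm\det D^0$. The matrices for which one of the listed coordinates vanishes form a null set, so the cells cover almost every matrix.

On a cell, the new variables range over a product set. Their density is proportional to

$$f(Q)(\det D^0)^2,\qquad Q_{ab}=D_{ab}-(Dy)_a-(D^\top x)_b-g_a+g'_b+q.\tag{9}$$

*A deterministic bound.* Let $Q$ lie in the cell, with $\|Q\|_\infty\le H$. Let $m$ be the smallest coordinate of $(y_J,g_{I^c})$, and let $\Lambda$ be the sum of the absolute entries of $(D^0)^{-1}$. For $x'\in\Delta_{\mathcal A}$, put $u_b=x'^\top Q_{\cdot b}-v$ and $\epsilon=\sum_by_b(-u_b)_+$. Since $\sum_by_bu_b=-x'\cdot g$, we have $\sum_by_b|u_b|+x'\cdot g=2\epsilon$. Hence

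$$\sum_{b\in J}|u_b|+\sum_{a\notin I}x'_a\le2\epsilon/m .$$

Let $z=x'-x$, whose coordinates sum to zero. For $b\in J'$ we have $u_b-u_{b_0}=z^\top D_{\cdot b}$. Each coordinate of $z_{I'}^\top D^0$ is therefore at most $8H\epsilon/m$ in absolute value, and

$$\|z\|_1\le2\Big(\|z_{I'}\|_1+\sum_{a\notin I}x'_a\Big)\le\frac{16H\Lambda+4}{m}\,\epsilon .\tag{10}$$

This bound and its counterpart for player 2 hold on the whole cell if $H$ is replaced by $\max\{1,\|Q\|_\infty\}$. So the equilibrium is unique on each cell, and the cells are disjoint.

*The law of $m$.* Condition on the cell and on $D,q,x,g'$, with $\|D\|_\infty\le4H$. For $0<\tau<1/l$, the map

$$(y,g)\mapsto\big((1-l\tau)y+\tau\mathbf 1_J,\ g+\tau\mathbf 1_{I^c}\big)$$

sends the whole domain injectively into $\{m\ge\tau\}$. Its Jacobian is $(1-l\tau)^{l-1}$, and by (9) it changes $Q$ by at most $(8Hl+1)\tau$. The conditional probability of $\{m\ge\tau\}$ is thus at least $(1-l\tau)^{l-1}\exp(-\phi(8Hl+1)\tau)$. It follows that

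$$\mathbb P(m<\tau\mid\text{cell},D)\le10\,\phi Hn^2\tau .\tag{11}$$

For $\tau\ge1/l$ this bound is trivial.

*The law of $\Lambda$.* Condition on the cell and on all the new variables except $\lambda=D_{ab}$, where $(a,b)\in I'\times J'$. If the cofactor of this entry vanishes, so does entry $(b,a)$ of $(D^0)^{-1}$. Otherwise $\det D^0$ is proportional to $\lambda-\lambda_0$ for some $\lambda_0$, and that inverse entry equals $1/(\lambda-\lambda_0)$.

By (9), every entry of $\partial Q/\partial\lambda$ lies in $[-1,1]$. The conditional density of $\lambda$ is therefore proportional to $\psi(\lambda)(\lambda-\lambda_0)^2$, where $\psi$ is a $\phi$-log-Lipschitz probability density on $\mathbb R$. Such a density is bounded by $\phi/2$, so $\int\psi(\lambda)(\lambda-\lambda_0)^2d\lambda\ge1/(3\phi^2)$. The conditional mean of $(\lambda-\lambda_0)^{-2}$ is the reciprocal of this integral, hence at most $3\phi^2$. This gives $\mathbb E[\Lambda\mid\text{cell}]\le\sqrt3\,\phi n^2$.

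*Conclusion.* The variable $\Lambda$ is a function of the cell and $D$. By (10) and (11), the probability that $\|Q\|_\infty\le H$ and the first inequality of (1) fails for $\gamma=t$ is at most

$$10\,\phi Hn^2t\;\mathbb E[16H\Lambda+4]\le320\,\phi^2H^2n^4t .$$

Applying this to $-Q^\top$ handles the second inequality. ∎

## Appendix B: Proof of Lemma 6

The game contains a state $z$ that is reached almost only when player 2 deviates. Player 2 deviates about $\log K$ times in $K$ episodes. We show that, with probability $K^{-o(1)}$, player 1 leaves a bad action at $z$ almost untested during these visits and selects it in episode $K$.

Throughout, $c,C>0$ depend only on $S,A,B,H,\alpha$ and may change from line to line, and $K$ is large.

*The game.* Fix a state $z$, and let $X$ be the set of the other states. Put

$$T(a,b)=\tfrac12\mathbf 1\{b\ne1\}-\tfrac12\mathbf 1\{a\ne1\}.$$

In $M^\circ$, the root has mean rewards $T/2$. The root pair $(1,2)$ leads to $z$, and every other pair leads to a uniform state of $X$. All later nodes have mean rewards $T$ and uniform transitions. Action 1 is strictly dominant for both players in every stage matrix.

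Let $\mathcal I$ be the set of entries at steps 1 and 2. Root entries are indexed by their action pairs. Put $\epsilon=1/100$, $\eta=\epsilon/(SH)$ and $\zeta=(\log K)^{-2}$. Let $\mathcal G_K$ consist of the models $M$ with

$$\delta_e(M,M^\circ)\le\eta/4\ \ (e\in\mathcal I),\qquad\theta_{11}(z)\le1/K,\qquad\theta_{ab}(z)\le\zeta\ \ (a\ne1).$$

A Dirichlet coordinate lies below a small $t$ with probability at least $ct^\alpha$, independently of the normalized remaining coordinates. Hence $f^\alpha(\mathcal G_K)\ge cK^{-\alpha}\zeta^{\alpha AB}$.

For any model $M'$ and $e\in\mathcal I$, let $\iota_e=\mathbf 1\{\delta_e(M',M^\circ)>\eta\}$. Call $M'$ *accurate* if all $\iota_e$ vanish. Let $\kappa=\kappa(M')$ be the average of $V_3^{M'}$ over states. In $M'$,

$$\begin{aligned}|Q_e-T(a,b)-\kappa|&\le\epsilon+4H\iota_e&&\text{at step 2},\\|Q_e-T(a,b)/2-\theta^\circ_e\cdot V_2|&\le\epsilon+4H\iota_e&&\text{at the root}.\end{aligned}\tag{12}$$

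In an accurate model, $V_2$ is within $\epsilon$ of $\kappa$, and the root matrix is within $2\epsilon$ of $T/2+\kappa$. A player with an accurate sample therefore plays action 1 at steps 1 and 2.

Fix $M\in\mathcal G_K$. From now on, probabilities refer to the algorithm run in $M$. The posterior is a product of Beta and Dirichlet laws. Under uniformly random play, each $e\in\mathcal I$ is visited in an episode with probability at least a constant $2c_0>0$.

Let $n=\lceil C_1\log\log K\rceil$ and $\ell=\lceil C_2\log K\rceil$. Let $\mathcal T_k$ be the event that every $e\in\mathcal I$ has $N_k(e)\ge c_0n$ and has empirical parameters within $\eta/4$ of those of $M$, measured by $\delta_e$. Call an entry *young* if $N_k(e)<\ell$.

A Beta$(u,u')$ variable is sub-Gaussian with variance proxy $1/(4(u+u'+1))$ [27]. Posterior means are within $C/N_k(e)$ of the empirical parameters. So on $\mathcal T_k$, a posterior sample has $\iota_e=1$ with probability at most $C\exp(-cN_k(e))$. Choose $C_1,C_2$ large enough that, on $\mathcal T_k$,

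$$f_k(\text{not accurate})\le\zeta,\qquad f_k(\iota_e=1\text{ for some }e\in\mathcal I\text{ that is not young})\le1/K.\tag{13}$$

*Step 1: the first $n$ episodes.* Fix a deterministic policy $\mu$ of player 1. Consider the models whose mean rewards are all within $1/(10H)$ of $\frac12\mathbf 1\{a=\mu(h,s)\}$. Backward induction shows that, for any transitions, each $Q_e$ is within $1/10$ of $\frac12\mathbf 1\{a=\mu(h,s)\}+(H-h)/2$. So $DP$ selects $\mu$ in these models.

Every reward outcome has probability at least $1/5$ in these models. Their posterior mass in episode $j$ is therefore at least $c\,5^{-Hj}$, whatever the history. The same holds for player 2 with the signs reversed. Hence every history of $n$ episodes has probability at least $\exp(-Cn^2)$ times its probability under uniformly random play.

Under uniformly random play, Hoeffding's inequality shows that the following event has probability at least $1/2$: every $e\in\mathcal I$ has at least $c_0n$ visits and empirical error at most $\eta/8$. The algorithm produces such a history with probability at least $\exp(-Cn^2)$. We condition on any such history for the rest of the proof.

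For $\mathcal T_k$ to fail at some $k>n$, the next $j$ observations of some entry must accumulate an error above $\eta(c_0n+j)/8$ for some $j$. By Hoeffding's inequality this has probability at most $C\sum_{j\ge1}\exp(-c(c_0n+j))=o(1)$.

*Step 2: deviations at the root are rare.* We charge deviations to visits of young entries. A similar count for matrix games appears in [9].

For a model $M'$ with $DP(M')=(\mu',\nu')$ and root strategies $x,y$, put $\mathrm{dev}(M')=(1-x_1)+(1-y_1)$ and

$$u_X=\sum_{s\in X}\sum_a\mu'(a|2,s)\,\iota_{(2,s,a,1)},\qquad u_z=\sum_b\nu'(b|2,z)\,\iota_{(2,z,1,b)}.$$

Testing the step-2 equilibrium strategies against action 1 and using (12) gives

$$V_2(s)\le\kappa+\epsilon+4Hu_X\quad(s\in X),\qquad V_2(z)\ge\kappa-\epsilon-4Hu_z .$$

At the root, $x^\top Q_{\cdot1}\ge Q_{1\cdot}y$, that is,

$$\sum_{a\ne1}x_a(Q_{11}-Q_{a1})+\sum_{b\ne1}y_b(Q_{1b}-Q_{11})\le0 .$$

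By (12), each difference here is at least $1/4-4\epsilon$, minus $4H$ times the sum of the indicators of its two entries. For $b=2$ we must also subtract $4H(u_X+u_z)$. Since $1/4-4\epsilon\ge1/5$,

$$\mathrm{dev}(M')\le20H\Big[2\iota_{11}+\sum_{a\ne1}x_a\iota_{a1}+u_X+\sum_{b\ne1}y_b\iota_{1b}+y_2u_z\Big].\tag{14}$$

Let $D_k$ be the posterior mean of $\mathrm{dev}$. Let $Y_k$ be the number of young entries of $\mathcal I$ visited in episode $k$. On $\mathcal T_k$, (13) lets us replace each $\iota_e$ in (14) by the indicator that $e$ is young, at a cost of $C/K$ in posterior mean. Each resulting term has posterior mean at most $C\,\mathbb E[Y_k\mid\mathcal F_k]$, for the following reasons.

- For the first term, both samples are accurate with probability at least $1/4$, and then the root entry $(1,1)$ is visited.
- For the second and third terms, regard $M'$ as player 1's sample. Independently, player 2's sample is accurate with probability at least $1/2$, and player 2 then plays action 1 at both steps. Each state of $X$ is then reached with probability at least $1/(2S)$.
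- For the last two terms, regard $M'$ as player 2's sample. Player 1's sample is accurate with probability at least $1/2$, and $z$ is then reached with probability at least $y_2/2$.

Since $\sum_kY_k\le|\mathcal I|\,\ell$ on every path,

$$\sum_{k=n+1}^K\mathbb E[D_k\mathbf 1_{\mathcal T_k}]\le C\log K.\tag{15}$$

*Step 3: player 1 does not experiment at $z$.* Let $\mathcal Z_k$ be the event that episode $k$ visits $(2,z)$ and player 1 takes an action other than 1 there. Work on $\mathcal T_k$.

Player 1's root action differs from 1 with probability at most $D_k$, and $z$ then follows with probability at most $\zeta$. If instead its root action is 1, then $\mathcal Z_k$ requires two things. Player 1's sample must be inaccurate, and either player 2 must deviate at the root or the pair $(1,1)$ must lead to $z$. By (13) and the independence of the samples,

$$\mathbb P(\mathcal Z_k\mid\mathcal F_k)\le\zeta D_k+\zeta(D_k+1/K).$$

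By (15), the sum of these bounds over $n<k\le K$, restricted to the events $\mathcal T_k$, has mean $O(\zeta\log K)=o(1)$. So with conditional probability at least $1/2$, all the events $\mathcal T_k$ hold and no $\mathcal Z_k$ occurs for $n<k\le K$. In that case $N_K(2,z,2,b)\le n$ for every $b$.

*Step 4: exploitation in episode $K$.* Consider the samples in which every entry $(2,z,2,b)$ has mean reward in $[0.7,0.8]$ and transition law within $\eta$ of uniform, while $\iota_e=0$ for all other $e\in\mathcal I$. On the modified entries, every outcome has probability at least $c$, and there are at most $n$ observations each. By the product form of the posterior and (13), these samples have posterior mass at least $\exp(-Cn)$.

In such a sample, row 2 is strictly dominant at $(2,z)$. Also $V_2(z)\ge\kappa$, and $V_2$ is within $\epsilon$ of $\kappa$ on $X$. By (12), row 1 remains strictly dominant at the root. So $\mu_K$ plays action 1 at the root and action 2 at $(2,z)$.

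In the true game $M$, let player 2 respond with action 2 at the root, action 1 at step 2, and its equilibrium policy afterward. The root reward has mean at most $1/4+\epsilon$. By (12), the continuation is at most $\kappa(M)+\epsilon-\frac12\mathbf 1\{s_2=z\}$, and $z$ is reached with probability at least $1-\eta$. The total payoff is thus at most $\kappa(M)-1/4+3\epsilon$, whereas $v(M)\ge\kappa(M)-2\epsilon$. Therefore $\mathrm{Gap}_K\ge1/4-5\epsilon=1/5$.

Multiplying the probabilities from Steps 1, 3 and 4 gives $\mathbb P(\mathrm{Gap}_K\ge1/5)\ge\exp(-Cn^2)$, with $n=O(\log\log K)$. ∎
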